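\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newtheorem{ex}{Example}

\DeclareMathOperator{\sdeg}{sdeg}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\newcommand{\D}{\tilde{D}}

\title[Sparsity thresholds in Hahn's symmetric calculus]
{Sharp Sparsity Thresholds in Hahn's Symmetric Variational Calculus}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{39A13, 49K05, 26D15}
\keywords{Hahn's symmetric calculus, sparse polynomials, Jacobi's condition,
Ritz method, Leitmann's direct method}

\begin{document}

\begin{abstract}
We study the Hahn symmetric integral between two points that lie on the same
side of the fixed point and are a real number $\nu$ of steps apart. We prove
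that it is nonnegative on all polynomials with at most $d+1$ terms (centered at
the fixed point) that are nonnegative between the end-points if, and only if,
$\nu$ is an even integer or $\nu\geq d$. The result extends to products. For
polynomial Lagrangians and $q$ near $1$ we deduce two further thresholds. In
quadratic problems, the strengthened Legendre and Jacobi conditions give
positivity on variations with up to $\nu/2-O(1)$ terms, and this is optimal up
to the bounded term unless $\nu$ is an even integer. Under a bound on the
derivative, the infima over polynomials with $k\to\infty$ terms tend to the
classical infimum if $k=o(\nu)$. This growth condition cannot be weakened when
$\nu$ stays away from the even integers.
\end{abstract}

\maketitle

\section{Introduction}

Quantum variational calculus replaces the derivative by a difference quotient
and the integral by a series. Its version for Hahn's operator is due to
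Malinowska and Torres \cite{MT}. The symmetric version was developed by Brito da
Cruz, Martins and Torres \cite{BMT}; see also \cite{Thesis}. Given
$q\in\left]0,1\right[$ and $\omega\geq0$, put $\sigma(t)=qt+\omega$ and
$\omega_0=\omega/(1-q)$. The operator and the problem of \cite{BMT} are
\[
\D_{q,\omega}[y](t)
=\frac{y(\sigma(t))-y(\sigma^{-1}(t))}{\sigma(t)-\sigma^{-1}(t)}
\]
and, with $y^\sigma=y\circ\sigma$,
\begin{equation}\label{P}\tag{P}
\begin{gathered}
\mathcal{L}_q(y)=\int_a^b
L\bigl(t,y^\sigma(t),\D_{q,\omega}[y](t)\bigr)\,\tilde d_{q,\omega}t
\longrightarrow\min,\\
y(a)=\alpha,\qquad y(b)=\beta.
\end{gathered}
\end{equation}
We assume throughout that $\omega_0<a<b$. (The case $a<b<\omega_0$ is its mirror
image, and for $a\leq\omega_0\leq b$ the integral is a positive measure.) The
\emph{number of steps} of $[a,b]$ is the real number $\nu>0$ defined by
\[
a-\omega_0=q^{\nu}(b-\omega_0).
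\]

It is observed in \cite{BMT} that a nonnegative function may have a negative
integral. Accordingly, the sufficient optimality condition proved there places
$a$ and $b$ in one orbit, which forces $\nu\in2\mathbb{N}=\{2,4,\dots\}$. For
given $\omega_0$, $a$ and $b$, this leaves only countably many values of $q$. We
ask what happens for all the others: \emph{how complicated must a function be
in order to detect that the integral is not positive?}

For polynomials we give an answer that does not involve the degree. It involves
the number of \emph{terms}, that is, of nonzero coefficients in the expansion in
powers of $t-\omega_0$. There are three thresholds.
\begin{enumerate}
\item Let $f$ be a product of polynomials with $k_1,\dots,k_r$ terms, where
$\sum(k_i-1)\leq d$, and let $f\geq0$ on $[a,b]$. All such $f$ have a
nonnegative integral if, and only if,
$\nu\in2\mathbb{N}\cup\left[d,\infty\right[$ (Theorem~\ref{thm:pos}).

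\item Let $L(t,u,v)$ be a quadratic form in $(u,v)$ with polynomial
coefficients, satisfying the classical strengthened Legendre and Jacobi
conditions on $[a,b]$. For $q$ near $1$ and $\nu\notin2\mathbb{N}$, the least
number of terms of a variation with negative action is $\nu/2+O(1)$
(Theorem~\ref{thm:jacobi}).

\item Restrict \eqref{P} to polynomials with at most $k$ terms and impose on
$[a,b]$ a bound on the derivative that exceeds $|\beta-\alpha|/(b-a)$. Let
$q\to1$ and $k\to\infty$. If $k=o(\nu)$, then the infima converge to the
classical infimum for every polynomial $L$, convex or not. The converse holds
if $\nu$ stays away from the even integers (Theorem~\ref{thm:limit}).
\end{enumerate}
Whenever $q$ varies, $\omega_0$, $a$ and $b$ are held fixed, so that
$\omega=(1-q)\omega_0$, and $\nu\to\infty$ as $q\to1$.

The lack of positivity is familiar for Jackson's integral. The usual remedies
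are to take the end-points in one orbit \cite{Gauchman}, to impose
monotonicity, or to take $q$ close to $1$ in a way that depends on the
integrand \cite{RSM,SRM}. Our bounds are uniform in the coefficients and in the
exponents. Two special cases of the first result can be read off from earlier
work. Squares of polynomials of given degree are governed by the recurrence
coefficients of the big $q$-Legendre polynomials \cite{KLS}. For squares of
sparse polynomials, the Gram matrix is, up to diagonal factors, a Loewner matrix
of the function $x^{\nu/2}$, and one can use the nonsingularity theorem that
Bhatia, Friedland and Jain \cite{BFJ} obtained from Descartes' rule. The second
and third results need general products, and not only squares. Our counting of
zeros is related to horizontal chord theorems \cite{Ash,Levit}. The passage to
products adapts to sign-changing factors the extreme-ray argument of Averkov and
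Scheiderer \cite{AS}.

Section~\ref{sec:int} is devoted to the integral. In Section~\ref{sec:var} we
combine its positivity with gauge terms, as in Leitmann's direct method
\cite{BMT,Leitmann}. This yields the optimality conditions of
Section~\ref{sec:opt} and the limit theorem of Section~\ref{sec:lim}.

\section{Hahn's symmetric integral of sparse polynomials}
\label{sec:int}

Since $\sigma(t)-\omega_0=q(t-\omega_0)$, a translation reduces everything to
$\omega_0=0$. We make this normalization and drop the subscripts $q,\omega$.
Thus $0<a=q^\nu b$. With
\[
\varepsilon=q^{-1}-q,\qquad a_j=q^{2j+1}a,\qquad b_j=q^{2j+1}b,
\]
the definitions of \cite{BMT} become
\begin{equation}\label{eq:def}
\D[f](t)=\frac{f(t/q)-f(qt)}{\varepsilon t},\qquad
\int_a^b f(t)\,\tilde dt
=\varepsilon\sum_{j=0}^\infty\bigl(b_jf(b_j)-a_jf(a_j)\bigr).
\end{equation}
We call the $a_j$ and $b_j$ \emph{nodes}, and we always write
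$n=\lceil\nu/2\rceil$. If $\nu=2n$, then all nodes cancel except
$b_0,\dots,b_{n-1}$, which lie in $\left]a,b\right[$. Otherwise there is no
cancellation:
\[
b_0>\dots>b_{n-1}>a_0>b_n>a_1>b_{n+1}>\cdots.
\]

We shall need negative exponents. For a real Laurent polynomial
$f=\sum c_it^i$ put
\begin{equation}\label{eq:F}
F(t)=\sum_{i\neq-1}\frac{\varepsilon c_i\,t^{i+1}}{q^{-i-1}-q^{i+1}}
+\frac{\varepsilon c_{-1}\log t}{2\log(1/q)},\qquad
\Lambda(f)=F(b)-F(a).
\end{equation}
Then $\D[F]=f$ on $\left]0,\infty\right[$, and $F'$ has the same exponents as
$f$. If $f$ is a polynomial, then $\Lambda(f)=\int_a^bf\,\tilde dt$. If
$\nu=2n$, telescoping gives
\begin{equation}\label{eq:even}
\Lambda(f)=\varepsilon\sum_{j=0}^{n-1}b_jf(b_j).
\end{equation}
If $\nu\notin2\mathbb{N}$, $f\neq0$, and $x$ is the largest node with
$f(x)\neq0$, then dominated convergence in \eqref{eq:def} gives
\begin{equation}\label{eq:dom}
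\lim_{M\to\infty}x^{-M}\Lambda(t^Mf)=
\begin{cases}
\varepsilon xf(x)&\text{if $x$ is one of the $b_j$},\\
-\varepsilon xf(x)&\text{if $x$ is one of the $a_j$}.
\end{cases}
\end{equation}

\begin{definition}
The \emph{sparse degree} $\sdeg f$ of a nonzero Laurent polynomial is the least
value of $\sum(k_i-1)$ over all factorizations $f=g_1\cdots g_r$ into real
Laurent polynomials, where $g_i$ has $k_i$ terms. We put $\sdeg0=0$.
\end{definition}

Clearly $\sdeg(fg)\leq\sdeg f+\sdeg g$. We use Descartes' rule in the following
form \cite[Part~V]{PS}: multiplying a nonzero Laurent polynomial by $t-c$, with
$c>0$, increases the number of sign changes of its coefficients by at least one.
In particular, $f\neq0$ has at most $\sdeg f$ positive zeros, counted with
multiplicity.

\begin{lemma}\label{lem:few}
Let $d\in\mathbb{N}_0$ and $\nu\geq d$. If a Laurent polynomial $f$ has at most
$d+1$ terms and $f\geq0$ on $[a,b]$, then $\Lambda(f)\geq0$.
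\end{lemma}

\begin{proof}
By \eqref{eq:even} we may suppose that $2n-2<\nu<2n$. Increasing $d$, we may
also suppose that $d=\lfloor\nu\rfloor$. Assume that $\Lambda(f)<0$. Choose $c$
with $F(b)<c<F(a)$ and put $g(x)=F(aq^{-x})-c$ for $x\in\mathbb{R}$. Since $F'$
has at most $d$ positive zeros, Rolle's theorem shows that $g$ has at most $d+1$
zeros. We have $g(0)>0>g(\nu)$, and the hypothesis $f\geq0$ reads
\begin{equation}\label{eq:step}
g(x+1)\geq g(x-1),\qquad 0\leq x\leq\nu.
\end{equation}
Hence $g(2j)>0>g(\nu-2j)$ for all integers $0\leq j\leq(\nu+1)/2$.

If $d=2n-1$, then the signs of $g$ alternate at the $2n+2$ points
\[
\nu-2n<0<\nu-2n+2<2<\dots<\nu<2n.
\]
So $g$ has at least $d+2$ zeros, a contradiction.

If $d=2n-2$, then the signs alternate at the $2n$ points $2j$ and $\nu-2j$,
$0\leq j\leq n-1$. This gives $d+1$ zeros in $\left]0,\nu\right[$, so there are
no others. Since $d+1>\nu$, it follows that $g(-1)>0>g(d+1)$. But
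\eqref{eq:step} at $x=0,2,\dots,d$ gives $g(d+1)\geq g(-1)$.
\end{proof}

The next lemma is a signed version of \cite[Theorem~3.9]{AS}. Descartes' rule
takes the place of the Schur polynomials used there.

\begin{lemma}[cf. \cite{AS}]\label{lem:dec}
A nonzero Laurent polynomial $g$ with $k$ terms is a finite sum of functions
$t^jp(t)$, where $j\in\mathbb{Z}$, $p$ is a polynomial of degree at most $k-1$,
and $pg\geq0$ on $[a,b]$.
\end{lemma}

\begin{proof}
Let $V$ be the span of the $k$ monomials of $g$. The convex cone
$\Gamma=\{h\in V: hg\geq0\text{ on }[a,b]\}$ is closed, contains no line, and
contains $g$. Thus $g$ is a finite sum of generators of extreme rays, and it is
enough to decompose such a generator $h$.

Suppose that $h$ has at most $k-2$ zeros in $[a,b]$, counted with multiplicity.
Then some $h_1\in V$, not proportional to $h$, vanishes at these points to at
least the same orders. The quotient $h_1/h$ is bounded on $[a,b]$, so
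$h\pm\delta h_1\in\Gamma$ for small $\delta>0$. This contradicts extremality.

Therefore $h=h_0\prod_{i=1}^{k-1}(t-c_i)$ with $c_i\in[a,b]$ and $h_0$ a Laurent
polynomial. The coefficients of $h$ have at most $k-1$ sign changes, so those of
$h_0$ have none. Hence $h$ is a combination, with positive coefficients, of
functions $t^jp$, where $p=\pm\prod(t-c_i)$ has the sign of $h$ on $[a,b]$.
\end{proof}

\begin{theorem}[Positivity of the Hahn symmetric integral]\label{thm:pos}
For $d\in\mathbb{N}_0$ the following statements are equivalent:
\begin{enumerate}
\item $\nu\in2\mathbb{N}$ or $\nu\geq d$;
\item $\Lambda(f)\geq0$ for every Laurent polynomial $f$ with $\sdeg f\leq d$
and $f\geq0$ on $[a,b]$;
\item $\int_a^bf\,\tilde dt\geq0$ for every polynomial $f$ with at most $d+1$
terms and $f\geq0$ on $[a,b]$.
\end{enumerate}
If $\nu\geq d+1$ and $f\neq0$, then the inequality in (2) is strict.
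\end{theorem}

\begin{proof}
Assume (1). If $\nu\in2\mathbb{N}$, then (2) follows from \eqref{eq:even}. Let
$\nu\geq d$ and $0\neq f=g_1\cdots g_r$, with $\sum(k_i-1)\leq d$. Apply
Lemma~\ref{lem:dec} to each factor and expand the product. Then $f$ is a sum of
functions $t^jp$ with $\deg p\leq d$ and $pf\geq0$ on $[a,b]$. Since $f>0$ at
all but finitely many points of $[a,b]$, we have $p\geq0$ there. Each $t^jp$ has
at most $d+1$ terms, so Lemma~\ref{lem:few} gives (2).

It is clear that (2) implies (3). Suppose that (1) fails, so that
$2n-2<\nu<2n$ and $\nu<d$. If $\nu\geq2n-1$, then $d\geq2n$, and we take
\[
p(t)=\prod_{j=0}^{n-1}(t-b_j)^2.
\]
The largest node where $p\neq0$ is $a_0$, and $p(a_0)>0$. If $\nu<2n-1$, then
$d\geq2n-1$ and $b_{n-1}<a$, and we take
\[
p(t)=(t-a)\prod_{j=0}^{n-2}(t-b_j)^2.
\]
The largest node where $p\neq0$ is now $b_{n-1}$, and $p(b_{n-1})<0$. In both
cases $t^Mp$ has at most $d+1$ terms and is nonnegative on $[a,b]$. By
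\eqref{eq:dom}, its integral is negative for large $M$. Thus (3) fails.

Finally, let $\nu\geq d+1$, let $f\neq0$ be as in (2), and suppose that
$\Lambda(f)=0$. If $\nu=2n$, then \eqref{eq:even} makes $b_0,\dots,b_{n-1}$
multiple zeros of $f$, which is impossible because $2n>d$. Otherwise, apply (2),
with $d+1$ in place of $d$, to $(t^M-a^M)f$ and $(b^M-t^M)f$. We get
$\Lambda(t^Mf)=0$ for all $M\geq1$, contrary to \eqref{eq:dom}.
\end{proof}

\begin{corollary}[Mean value theorem]\label{cor:mean}
If a polynomial $f$ has at most $\nu$ nonconstant terms, then
$\int_a^bf\,\tilde dt=(b-a)f(\xi)$ for some $\xi\in[a,b]$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:pos} to $f-\min_{[a,b]}f$ and $\max_{[a,b]}f-f$.
\end{proof}

\begin{ex}
The negative integral exhibited in \cite{BMT} has $q=1/2$, $\omega=1$ and
$[a,b]=[4,6]$ in the original variable. Here $\omega_0=2$ and $\nu=1$. Every
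binomial in $t-2$ that is nonnegative on $[4,6]$ therefore has a nonnegative
integral. Three terms are too many:
$\int_4^6(t-4)^2\,\tilde d_{q,\omega}t=-8/15$.
\end{ex}

\section{Sparse Hahn symmetric variational calculus}
\label{sec:var}

In the lemmas and theorems of this section, $L$ is a real polynomial in
$(t,u,v)$ that does not depend on $q$. A \emph{variation} is a polynomial $\eta$
with $\eta(a)=\eta(b)=0$. We denote the classical functional by
$\mathcal{L}_1(y)=\int_a^bL(t,y,y')\,dt$. For each fixed polynomial $y$,
\begin{equation}\label{eq:cons}
\lim_{q\to1}\mathcal{L}_q(y)=\mathcal{L}_1(y).
\end{equation}
Indeed, the integrands have bounded degree and converge coefficientwise, and
$\Lambda(t^i)\to\int_a^bt^i\,dt$ by \eqref{eq:F}.

\subsection{Basic Lemmas}

The first lemma supplies the gauge terms.

\begin{lemma}\label{lem:gauge}
For a polynomial $G(t,u)$ and $0<q\leq1$ put
\[
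G_q(t,u,v)=\int_0^1(\partial_1G+v\,\partial_2G)
(qt+s\varepsilon t,\;u+s\varepsilon tv)\,ds.
\]
The $G_q$ are polynomials of bounded degree, and they tend coefficientwise to
$G_1=\partial_1G+v\,\partial_2G$ as $q\to1$. For $q<1$ and every polynomial $y$,
\[
\int_a^bG_q\bigl(t,y^\sigma,\D[y]\bigr)\,\tilde dt=G(b,y(b))-G(a,y(a)).
\]
\end{lemma}

\begin{proof}
The first assertion is immediate. Since $qt+\varepsilon t=t/q$ and
$y(qt)+\varepsilon t\D[y](t)=y(t/q)$, integration in $s$ shows that
$G_q(t,y^\sigma,\D[y])$ is the Hahn symmetric derivative of
$t\mapsto G(t,y(t))$.
\end{proof}

Next comes a form of Bernstein's theorem on positive polynomials
(see \cite{PR} for the classical statement).

\begin{lemma}\label{lem:bern}
Let $\Phi_q$, $0<q\leq1$, be polynomials of bounded degree on $\mathbb{R}^r$,
with real or real symmetric matrix coefficients, such that $\Phi_q\to\Phi_1$
coefficientwise as $q\to1$. Suppose that $\Phi_1$ is positive definite on a box
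$K=\prod[\alpha_i,\beta_i]$, $\alpha_i<\beta_i$. Then there is $N$ such that,
for all $q$ near $1$,
\begin{equation}\label{eq:bern}
\Phi_q(x)=\sum_{j\in\{0,\dots,N\}^r}C_{j,q}
\prod_{i=1}^r(x_i-\alpha_i)^{j_i}(\beta_i-x_i)^{N-j_i}
\end{equation}
with positive definite $C_{j,q}$.
\end{lemma}

\begin{proof}
We may take $K=[0,1]^r$. For $N\geq m$, the coefficient of
$\binom Njx^j(1-x)^{N-j}$ in the Bernstein expansion of $x^m$ is
$\binom jm/\binom Nm=(j/N)^m+O(1/N)$, uniformly in $j$. Hence the tensor
Bernstein coefficients of $\Phi_1$ are $\Phi_1(j/N)+O(1/N)$. Fix $N$ so large
that they are positive definite and that $N$ exceeds the degrees of all
$\Phi_q$. The finitely many Bernstein coefficients of $\Phi_q$ tend to those of
$\Phi_1$.
\end{proof}

For $R>|\beta-\alpha|/(b-a)$ we define
\begin{equation}\label{eq:m}
m=\inf\{\mathcal{L}_1(y): y\text{ is $R$-Lipschitz on }[a,b],\
y(a)=\alpha,\ y(b)=\beta\}
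\end{equation}
and $U=\max\{|\alpha|,|\beta|\}+R(b-a)+1$. The last lemma is an instance of
Hamilton--Jacobi duality. We include a proof of the form that we need.

\begin{lemma}[cf. \cite{Vinter}]\label{lem:cal}
For every $\delta>0$ there is a polynomial $G(t,u)$ such that $L-G_1>0$ on
$K=[a,b]\times[-U,U]\times[-R,R]$ and $G(b,\beta)-G(a,\alpha)>m-\delta$.
\end{lemma}

\begin{proof}
Put $\gamma=R(b-a)-|\beta-\alpha|>0$. Let $y$ be $R$-Lipschitz on $[a,b]$ with
$y(b)=\beta$, so that $|y|\leq U$, and put $e=y(a)-\alpha$. The affine function
$\ell$ with $\ell(a)=\alpha-\gamma\sgn e$ and $\ell(b)=\beta$ is $R$-Lipschitz.
For $s=|e|/(|e|+\gamma)$, the function $(1-s)y+s\ell$ competes in \eqref{eq:m}.
Since $L$ is Lipschitz on $K$ and $s\leq|e|/\gamma$, there is a constant
$\lambda\geq0$, independent of $y$, such that
\begin{equation}\label{eq:pen}
m\leq\mathcal{L}_1(y)+\lambda|y(a)-\alpha|.
\end{equation}

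Extend $L|_K$ to a bounded Lipschitz function $\hat L$ on
$\mathbb{R}^2\times[-R,R]$. For $t\geq a$ and $u\in\mathbb{R}$ let
\[
W(t,u)=\inf\Bigl\{\lambda|y(a)-\alpha|+\int_a^t\hat L(\tau,y,y')\,d\tau\Bigr\},
\]
the infimum being over $R$-Lipschitz functions $y$ on $[a,t]$ with $y(t)=u$.
Then $W(a,\alpha)=0$, and $W(b,\beta)\geq m$ by \eqref{eq:pen}. Adding constants
to $y$ shows that $W$ is Lipschitz in $u$, locally uniformly in $t$. Extending
and restricting $y$ give, for $s>0$ and $|v|\leq R$,
\begin{gather*}
W(t+s,u+sv)\leq W(t,u)+\int_0^s\hat L(t+\tau,u+\tau v,v)\,d\tau,\\
W(t+s,u)\geq\min_{|u_1-u|\leq Rs}W(t,u_1)-s\sup|\hat L|.
\end{gather*}
Hence $W$ is locally Lipschitz, and almost everywhere
$\partial_1W+v\,\partial_2W\leq\hat L$ for all $|v|\leq R$.

Average the translates $W(t+s,u+z)$ against a smooth probability density in
$(s,z)$ supported in $\left]0,\rho\right[^2$. Approximate the result within
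$\rho$ in $C^1([a,b]\times[-U,U])$ by a polynomial $W_\rho$. On this rectangle,
$W_\rho=W+O(\rho)$ and $\partial_1W_\rho+v\,\partial_2W_\rho<L+C\rho$ for
$|v|\leq R$, with $C$ independent of $\rho$. Take $G=W_\rho-C\rho t$ with $\rho$
small.
\end{proof}

\subsection{Optimality Conditions}
\label{sec:opt}

Consider a quadratic Lagrangian
\begin{equation}\label{eq:quad}
L(t,u,v)=P(t)v^2+2S(t)uv+T(t)u^2,
\end{equation}
where $P$, $S$, $T$ are polynomials and $P>0$ on $[a,b]$. No sign condition is
imposed outside $[a,b]$, where all but finitely many nodes lie. As usual, a
point of $\left]a,b\right]$ is \emph{conjugate} to $a$ if some nonzero solution
of the classical Jacobi equation
\begin{equation}\label{eq:jac}
(P\phi'+S\phi)'=S\phi'+T\phi
\end{equation}
vanishes there and at $a$.

\begin{theorem}[Jacobi's condition for sparse variations]\label{thm:jacobi}
Let $L$ be as in \eqref{eq:quad}. There are $C>0$ and $q_0<1$, depending only on
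$L$, $a$ and $b$, such that the following statements hold for $q_0<q<1$.
\begin{enumerate}
\item If no point of $\left]a,b\right]$ is conjugate to $a$, then
$\mathcal{L}_q(\eta)>0$ for every nonzero variation with at most $\nu/2-C$
terms.
\item If $\nu\notin2\mathbb{N}$, then $\mathcal{L}_q(\eta)<0$ for some variation
with at most $\lceil\nu/2\rceil+3$ terms.
\item If some point of $\left]a,b\right[$ is conjugate to $a$, then
$\mathcal{L}_q(\eta)<0$ for some variation with at most $C$ terms.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) In the absence of conjugate points, \eqref{eq:jac} has a solution that is
positive on $[a,b]$ (see \cite[Chapter~5]{GF}). By continuous dependence, there
is still a positive solution $\phi$ after $T$ is replaced by $T-\delta$, for
small $\delta>0$. The function $r=-S-P\phi'/\phi$ satisfies
$r'+T-(S+r)^2/P=\delta$. Approximating it in $C^1$, we find a polynomial $r$
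with $r'+T-(S+r)^2/P>0$ on $[a,b]$.

Put $G=r(t)u^2$ and $H_q=L+G_q$. Each $H_q$ is a quadratic form in $(u,v)$ with
polynomial coefficients, and
\[
H_1=Pv^2+2(S+r)uv+(T+r')u^2
\]
is positive definite for $t\in[a,b]$. The matrix $\Phi_q(t)$ of the form
$(u,w)\mapsto t^2H_q(t,u,w/t)$ is a polynomial in $t$, and Lemma~\ref{lem:bern}
applies to it. Write each $C_{j,q}$ as a sum of the squares of two independent
linear forms. For $q$ near $1$ we obtain
\begin{equation}\label{eq:sos}
H_q\bigl(t,\eta^\sigma,\D[\eta]\bigr)=\sum_{j=0}^N\sum_{i=1}^2
\frac{(t-a)^j(b-t)^{N-j}}{t^2}
\bigl(\lambda_{ij}\eta^\sigma+\mu_{ij}\,t\D[\eta]\bigr)^2,
\end{equation}
where $\lambda_{ij}$, $\mu_{ij}$ are real numbers and $N$ is independent of $q$
and $\eta$.

Let $\eta\neq0$ be a variation with $k$ terms. Both $\eta^\sigma$ and
$t\D[\eta]$ lie in the span of the $k$ monomials of $\eta$. Each summand in
\eqref{eq:sos} therefore has sparse degree at most $N+2(k-1)$. The summands are
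nonnegative on $[a,b]$, and not all of them are zero because
$\eta^\sigma\neq0$. By Lemma~\ref{lem:gauge} and Theorem~\ref{thm:pos},
\[
\mathcal{L}_q(\eta)=\Lambda\bigl(H_q(t,\eta^\sigma,\D[\eta])\bigr)>0
\qquad\text{whenever }\nu\geq N+2k-1.
\]

(2) For $M\geq1$ let $\eta_M$ be the multiple of
\[
t^M(t-a)\prod_{j=0}^n(t-q^{2j}b)
\]
with $\eta_M(q^2a)=1$. This is a variation with at most $n+3$ terms. The action
depends only on the values at the points $q^{2j}a$ and $q^{2j}b$, $j\geq0$. The
largest of these at which $\eta_M\neq0$ is $q^2a$. At all the others
$\eta_M\to0$ as $M\to\infty$. Moreover, $\eta_M(t)/t$ is bounded on these
points uniformly in $M$, so $\eta_M^\sigma$ and $\D[\eta_M]$ are uniformly
bounded on the nodes. By dominated convergence only the nodes $a_0$ and $a_1$
contribute in the limit, and
\[
\lim_{M\to\infty}\mathcal{L}_q(\eta_M)
=-\frac{P(a_0)}{\varepsilon a_0}-\frac{P(a_1)}{\varepsilon a_1}
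+2S(a_0)-\varepsilon a_0T(a_0).
\]
This is negative for $q$ near $1$, since $a_0,a_1\to a$, $\varepsilon\to0$ and
$P(a)>0$.

(3) By Jacobi's necessary condition \cite[Chapter~5]{GF}, some $C^1$ function
$\eta$ vanishing at $a$ and $b$ has $\mathcal{L}_1(\eta)<0$. By approximation we
may take $\eta$ to be a polynomial. Now use \eqref{eq:cons}.
\end{proof}

\begin{corollary}
In case (1) of Theorem~\ref{thm:jacobi}, let $V$ be spanned by any $k$ distinct
monomials, $2\leq k\leq\nu/2-C$. Then, for all $\alpha$ and $\beta$, problem
\eqref{P} restricted to $V$ has a unique global minimizer.
\end{corollary}

\begin{proof}
Two monomials suffice to meet the boundary conditions. On the resulting
nonempty affine subspace of $V$, the functional is quadratic with positive
definite quadratic part.
\end{proof}

For the problem that is solved in \cite{BMT} by Leitmann's method when
$a=\omega_0$, we can find the exact threshold, for every $q$.

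\begin{ex}
Let $L=v^2+qu+tv$, and let $\ell$ be the affine function satisfying the boundary
conditions. We claim that $\ell$ is a minimizer among the polynomials with at
most $k$ terms of degree $\geq2$ if, and only if,
\[
\nu\in2\mathbb{N}\quad\text{or}\quad\nu\geq2k.
\]
Since $qy^\sigma+t\D[y]=\D[\sigma\cdot y]$, every variation $\eta$ satisfies
$\mathcal{L}_q(\ell+\eta)-\mathcal{L}_q(\ell)=\Lambda(\D[\eta]^2)$. For our
competitors $\sdeg\D[\eta]^2\leq2k$, so the condition is sufficient by
Theorem~\ref{thm:pos}.

If it fails, then $2n-2<\nu<2n\leq2k$. Regard the Hankel determinant
$\Delta=\det[\Lambda(t^{i+j})]_{i,j=0}^n$ as a form of degree $(n+1)^2$ in
$(a,b)$. When $a=q^{2j}b$ with $|j|\leq n$, only $|j|$ nodes survive, so the
matrix has rank at most $|j|$. Thus $(q^{2j}b-a)^{n+1-|j|}$ divides $\Delta$,
and a comparison of degrees gives
\[
\Delta=c\prod_{j=-n}^n(q^{2j}b-a)^{n+1-|j|}.
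\]
Here $c>0$, because for $a=0$ the integral is a positive measure with infinite
support. In our case only the factor with $j=n$ is negative, so $\Delta<0$.
Hence $\Lambda(w^2)<0$ for some polynomial $w$ of degree at most $n$.
Subtracting from $w$ its mean $\Lambda(w)/(b-a)$ does not increase
$\Lambda(w^2)$, and makes $w=\D[\eta]$ for a variation $\eta$ of degree at most
$k+1$. Along $\ell+s\eta$ the functional tends to $-\infty$.
\end{ex}

\subsection{The Classical Limit}
\label{sec:lim}

Let $R>|\beta-\alpha|/(b-a)$. Denote by $m_q(k)$ the infimum of
$\mathcal{L}_q(y)$ over all polynomials $y$ with at most $k$ terms, of arbitrary
degree, such that
\[
y(a)=\alpha,\qquad y(b)=\beta,\qquad
|\D[y](t)|\leq R\quad\text{for all }t\in[a,b].
\]
We compare it with the classical value $m$ of \eqref{eq:m}.

\begin{theorem}[Convergence of sparse infima]\label{thm:limit}
Let $q\to1$ along a sequence, and let $k=k(q)\to\infty$.
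\begin{enumerate}
\item If $k/\nu\to0$, then $m_q(k)\to m$ for every polynomial Lagrangian $L$,
all $\alpha$, $\beta$, and every $R>|\beta-\alpha|/(b-a)$.
\item Suppose that $k\geq c\nu$ and $\dist(\nu,2\mathbb{Z})\geq c$ along the
sequence, for some $c>0$. Then there is $s\in\mathbb{N}$ such that, for
$L=v^{2s}$, $\alpha=\beta=0$ and $R=1$, one has $m=0$ and $m_q(k)\to-\infty$.
\end{enumerate}
In particular, if $\dist(\nu,2\mathbb{Z})$ is bounded away from zero, then the
conclusion of (1) holds if, and only if, $k/\nu\to0$.
\end{theorem}

\begin{proof}
(1) Fix $\delta>0$ and take a competitor in \eqref{eq:m} with action less than
$m+\delta$. Moving it slightly towards the affine competitor, we may assume that
its Lipschitz constant is some $R_1<R$. Approximate its derivative in $L^1$ by
polynomials bounded by $R_1$ on $[a,b]$, integrate, and restore the boundary
values by a small affine correction. This gives a polynomial competitor $p$
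with $\max_{[a,b]}|p'|<R$ and $\mathcal{L}_1(p)<m+\delta$. Eventually $p$
competes for $m_q(k)$, so $\limsup m_q(k)\leq m+\delta$ by \eqref{eq:cons}.

For the lower bound we may assume that $\nu\geq2k\geq2$ and
$\varepsilon bR\leq1$. Let $y$ compete for $m_q(k)$, and let $t\in[a,b]$. One of
the intervals $[a,t]$ and $[t,b]$ has at least $k$ steps. On that interval,
Corollary~\ref{cor:mean} applied to $\D[y]$ gives $|y(t)|\leq U-1$. At least one
of the points $qt$ and $t/q$ belongs to $[a,b]$, and
$|y(t/q)-y(qt)|\leq\varepsilon bR\leq1$. Hence $|y^\sigma(t)|\leq U$, that is,
\[
\bigl(t,y^\sigma(t),\D[y](t)\bigr)\in K=[a,b]\times[-U,U]\times[-R,R]
\qquad\text{for }t\in[a,b].
\]

Take $G$ from Lemma~\ref{lem:cal}, and apply Lemma~\ref{lem:bern} to
$\Phi_q=L-G_q$ on $K$. For $q$ near $1$, the function
$\Phi_q(t,y^\sigma,\D[y])$ is a combination, with positive coefficients, of the
products
\[
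(t-a)^{i}(b-t)^{N-i}\,(U+y^\sigma)^{j}(U-y^\sigma)^{N-j}\,
(R+\D[y])^{l}(R-\D[y])^{N-l}.
\]
They are nonnegative on $[a,b]$ and have sparse degree at most $N(2k+1)$, where
$N$ does not depend on $q$ or $y$. Eventually $\nu\geq N(2k+1)$.
Theorem~\ref{thm:pos} and Lemma~\ref{lem:gauge} then give
\[
\mathcal{L}_q(y)\geq G(b,\beta)-G(a,\alpha)>m-\delta
\]
for all competitors $y$. Since $\delta$ is arbitrary, (1) follows.

(2) We construct a derivative with a narrow peak at a node of negative weight.
All constants below are independent of $q$, which is taken close to $1$ in the
sequence. Note that $c\leq1$, $\nu\log(1/q)=\log(b/a)$ and
$\varepsilon\nu\to2\log(b/a)$.

Let $M$ be the largest odd integer not exceeding $c\nu-1$. Let $x$ be a node
$a_j$ nearest to $a/2$, so that $x\to a/2$. Put
\[
h(t)=\frac{\sin(M\arcsin w)}{Mw},\qquad w=\frac{t-x}{b}.
\]
Because $M$ is odd, $h$ is a polynomial of degree $M-1$. It satisfies $h(x)=1$
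and
\begin{equation}\label{eq:peak}
|h(t)|\leq\frac{b}{M|t-x|},\qquad t\in[0,b]\setminus\{x\}.
\end{equation}
Thus $h=O(1/\nu)$ on $[a,b]$, and Corollary~\ref{cor:mean} gives
$\mu:=\Lambda(h)/(b-a)=O(1/\nu)$. Put $g=h-\mu$, and let $y$ be the polynomial
with $\D[y]=\sqrt{\nu}\,g$ and $y(a)=0$. It has at most $M+1\leq k$ terms,
$y(b)=0$, and $\D[y]=O(\nu^{-1/2})$ on $[a,b]$. So $y$ competes for $m_q(k)$.

We next estimate $g$ at the nodes $b_i=xq^{2(i-j)-\nu}$. The exponent has
modulus at least $c$, so $|b_i-x|\geq x(1-q^c)$. Hence the variable
$z=M(t-x)/b$ is bounded away from zero at these nodes. As a function of $z$, $h$
tends to $(\sin z)/z$ uniformly on $[-2,2]$, while \eqref{eq:peak} gives
$|h|\leq1/2$ at nodes with $|z|\geq2$. Consequently there is a constant
$\theta<1$ with
\[
|g(b_i)|\leq\theta\qquad\text{for all }i\geq0.
\]
The nodes $b_i\geq a/4$ are separated from each other, and from $x$, by at least
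a positive constant times $1/\nu$. By \eqref{eq:peak}, the sum of $h(b_i)^2$
over them is bounded. At the remaining $b_i$ we have $h=O(1/\nu)$. Since
$\sum_ib_i=b/\varepsilon=O(\nu)$ and $\mu=O(1/\nu)$, we conclude that
$\sum_ib_ig(b_i)^2\leq C$.

Fix $s\geq2$ with $C\theta^{2s-2}\leq a/4$. In \eqref{eq:def}, discard the
nonpositive contributions of all the $a_i$ other than $x$. For $q$ near $1$ this
gives
\[
\mathcal{L}_q(y)=\nu^s\Lambda(g^{2s})
\leq\nu^s\varepsilon\bigl(C\theta^{2s-2}-x(1-\mu)^{2s}\bigr)
\leq-\frac a8\,\nu^s\varepsilon\longrightarrow-\infty.
\]
Clearly $m=0$. The last assertion of the theorem follows by applying (2) to a
subsequence.
\end{proof}

\begin{remark}
Some arithmetic condition is needed in Theorem~\ref{thm:limit}(2), since for
$\nu\in2\mathbb{N}$ the functional with $L=v^{2s}$ is nonnegative by
\eqref{eq:even}. We do not treat the case where $k/\nu\not\to0$ and $\nu$
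approaches the even integers. Nor do we determine the best constant $C$ in
Theorem~\ref{thm:jacobi}, or the threshold when $b$ is the first point conjugate
to $a$.
\end{remark}

\begin{thebibliography}{99}

\bibitem{Ash}
J. M. Ash, \emph{Mean value theorems for differences},
Elem. Math. \textbf{63} (2008), no.~3, 122--125.

\bibitem{AS}
G. Averkov and C. Scheiderer,
\emph{Convex hulls of monomial curves, and a sparse positivstellensatz}, 2023.
{\tt arXiv:2303.03826}

\bibitem{BFJ}
R. Bhatia, S. Friedland and T. Jain, \emph{Inertia of Loewner matrices},
Indiana Univ. Math. J. \textbf{65} (2016), 1251--1261.
{\tt arXiv:1501.01505}

\bibitem{Thesis}
A. M. C. Brito da Cruz, \emph{Symmetric quantum calculus},
Ph.D. thesis, University of Aveiro. {\tt arXiv:1306.1327}

\bibitem{BMT}
A. M. C. Brito da Cruz, N. Martins and D. F. M. Torres,
\emph{Hahn's symmetric quantum variational calculus},
Numer. Algebra Control Optim. \textbf{3} (2013), no.~1, 77--94.
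{\tt arXiv:1209.1530}

\bibitem{Gauchman}
H. Gauchman, \emph{Integral inequalities in $q$-calculus},
Comput. Math. Appl. \textbf{47} (2004), 281--300.

\bibitem{GF}
I. M. Gelfand and S. V. Fomin, \emph{Calculus of variations},
Prentice-Hall, Englewood Cliffs, NJ, 1963.

\bibitem{KLS}
R. Koekoek, P. A. Lesky and R. F. Swarttouw,
\emph{Hypergeometric orthogonal polynomials and their $q$-analogues},
Springer, Berlin, 2010.

\bibitem{Leitmann}
G. Leitmann, \emph{A note on absolute extrema of certain integrals},
Internat. J. Non-Linear Mech. \textbf{2} (1967), 55--59.

\bibitem{Levit}
R. J. Levit, \emph{The finite difference extension of Rolle's theorem},
Amer. Math. Monthly \textbf{70} (1963), 26--30.

\bibitem{MT}
A. B. Malinowska and D. F. M. Torres,
\emph{The Hahn quantum variational calculus},
J. Optim. Theory Appl. \textbf{147} (2010), no.~3, 419--442.
{\tt arXiv:1006.3765}

\bibitem{PS}
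G. P\'olya and G. Szeg\H{o}, \emph{Problems and theorems in analysis II},
Springer, New York, 1976.

\bibitem{PR}
V. Powers and B. Reznick, \emph{Polynomials that are positive on an interval},
Trans. Amer. Math. Soc. \textbf{352} (2000), 4677--4692.

\bibitem{RSM}
P. M. Rajkovi\'c, M. S. Stankovi\'c and S. D. Marinkovi\'c,
\emph{Mean value theorems in $q$-calculus},
Mat. Vesnik \textbf{54} (2002), no.~3-4, 171--178.

\bibitem{SRM}
M. S. Stankovi\'c, P. M. Rajkovi\'c and S. D. Marinkovi\'c,
\emph{Inequalities which include $q$-integrals},
Bull. Cl. Sci. Math. Nat. Sci. Math. \textbf{133} (2006), no.~31.

\bibitem{Vinter}
R. Vinter, \emph{Convex duality and nonlinear optimal control},
SIAM J. Control Optim. \textbf{31} (1993), 518--538.

\end{thebibliography}
\end{document}
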